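# Uniqueness of Linear Equilibria in Gaussian Markets with Dispersed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two standard static models in which traders learn about a Gaussian payoff from the price at which they trade: the competitive market of Hellwig (1980) and the demand-schedule game of Kyle (1989). We show that the competitive market has exactly one linear equilibrium, for arbitrary risk tolerances and arbitrarily correlated multidimensional signals. Previous results at this level of generality give only existence. For Kyle's game with arbitrary risk aversions and signal precisions, we show that a linear equilibrium exists if and only if there are at least three traders, and that it is then unique. Finally, we show that uniqueness can fail with two assets. The main proof adapts a midpoint argument that was used to classify the fixed points of the EM algorithm in Gaussian latent tree models.

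## 1 Introduction

How prices aggregate private information is a basic question in economics. In the usual model, an asset has a Gaussian payoff $v$, traders with exponential utility observe Gaussian signals about it, and a random noise demand keeps the price from revealing everything. A *linear equilibrium* is a price, linear in the signals and the noise, that is reproduced by the following two steps:

- **(Inference)** each trader computes the posterior of $v$ given her signals and the conjectured price;
- **(Clearing)** each trader submits her optimal demand, and the price is set to clear the market.

The weight that a trader puts on her signal depends on what the price tells her, and hence on everyone else's weights. The equilibrium conditions are therefore coupled nonlinear equations. Comparative statics are unambiguous only if these equations have one solution.

Uniqueness is known when the system collapses to a very small one. This happens with one common signal (Grossman and Stiglitz, 1980), with a continuum of traders whose errors are independent (Hellwig, 1980; Admati, 1985), and for identical traders restricted to symmetric strategies (Kyle, 1989). For finitely many heterogeneous traders, Hellwig proved existence by a fixed point argument. Markets with overlapping signals have been solved in large-market limits (Ozsoylev and Walden, 2011). The closest work is that of Lou, Parsa, Ray, Li and Wang (2019), who prove existence and regularity of linear equilibrium for multidimensional signals with a general correlation structure. We know of no uniqueness theorem for their model, or even for Hellwig's original finite market with arbitrary parameters.

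Less is known when traders account for their price impact. Kyle (1989) studies symmetric equilibria among identical informed and identical uninformed traders. Malamud and Rostek (2017) allow heterogeneous risk aversion, but no private information about the payoff. Anthropelos and Robertson (2024) treat one strategic insider facing price takers. There are strong uniqueness results for *market orders*: Lambert, Ostrovsky and Panov (2018) cover linear equilibria under general Gaussian information, and Monteiro and Tourky (2026) cover nonlinear equilibria with one insider. A trader who submits a market order cannot condition on the price, so the inference step above is absent there. We study the following question.

> **Main Question:** *When heterogeneous traders learn from the price, can a Gaussian market have more than one linear equilibrium?*

Our first result concerns price takers (the formal version is Theorem 1).

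**Informal Theorem 1.** *Suppose that there is one risky asset, that noise demand is independent of the payoff and the signals, and that no single trader knows the payoff. Then there is exactly one linear equilibrium, whatever the risk tolerances and the joint Gaussian law of the signals.*

This covers Hellwig's market, information sharing on any finite network, and the groups of Lou et al. Our second result concerns strategic traders (the formal version is Theorem 2).

**Informal Theorem 2.** *In Kyle's demand-schedule game, let each trader have her own risk aversion and signal precision. There is exactly one linear equilibrium with three or more traders, and none with two.*

In particular, Kyle's original game has no asymmetric linear equilibria. Theorem 2 keeps Kyle's assumption of independent signal errors. We do not settle the strategic case with correlated errors.

The main restrictions in Informal Theorem 1 are needed. Several linear equilibria can exist if traders have information about the supply shock (Ganguli and Yang, 2009; Manzano and Vives, 2011). Discontinuous equilibria can coexist with the linear one (Pálvölgyi and Venter, 2016). In Theorem 3 we add a market with two assets and four traders that has more than one linear equilibrium.

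**Proof Ideas.** Inference and clearing resemble the two steps of the EM algorithm, with $v$ as the latent variable. Dagan, Daskalakis and Kandiros (2022) prove that EM has a unique interior fixed point in Gaussian latent tree models. They reduce the fixed point conditions to quadratic equations and use an observation associated with Wang's (1980) quadratic case of the Jacobian conjecture: the Jacobian at the midpoint of two solutions annihilates their difference. We follow this plan. Each trader's inference equations are bilinear in her strategy and in an operator $M$, which describes the covariance of the signal errors given the price. Our main new step is to scale $M$ so that it has determinant one on the plane spanned by two candidate equilibria. With this scaling, the sum of the traders' midpoint identities forces a positive definite form in the differences of their strategies to be nonpositive.

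For Informal Theorem 2, a strategic trader acts as a price taker with an endogenous risk aversion. The first theorem gives global coordinates for these risk aversions. In those coordinates the equilibrium equations have a diagonally dominant Jacobian on a box containing all solutions, which is a classical route to uniqueness (cf. Gale and Nikaido, 1965).

## 2 Markets with price-taking traders

### 2.1 Definitions and properties of the model

The payoff, the signals and the noise demand are jointly Gaussian. We take them to be centered, since nonzero means only add a constant to the price, which market clearing determines. The payoff $v$ has variance $1/\tau_0\in(0,\infty)$. The noise demand $u$ is independent of the payoff and the signals, and we choose the unit of quantity so that $\operatorname{Var}(u)=1$.

Trader $i\in\{1,\dots,n\}$ has exponential utility with risk tolerance $a_i>0$, and we set $A=\sum_i a_i$. Her signals span a finite-dimensional space $H_i$ of random variables, possibly $\{0\}$. Our only assumption on these spaces is that $v\notin H_i$.

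An index $i$ may also stand for a unit mass of traders whose signals differ by idiosyncratic errors that average out. In that case $H_i$ is spanned by the signals of one member. To treat both cases together, let $H$ be the span of all signals and idiosyncratic errors of the $n$ representatives. Let $h\mapsto h^\sharp$ be the linear projection that deletes the idiosyncratic errors, and let $H^\sharp\subseteq H$ be its range. Thus $h-h^\sharp$ is independent of $(v,H^\sharp)$. The map $\sharp$ fixes $u$ and the constants. With finitely many traders it is the identity.

**Definition 1.** A *linear equilibrium* is a price $P=m+g+\lambda u$, with $m,\lambda\in\mathbb R$ and $g\in H^\sharp$, such that the optimal demands
$$X_i=a_i\,\frac{\mathbb E[v\mid H_i,P]-P}{\operatorname{Var}(v\mid H_i,P)}$$
are well defined and satisfy $\sum_i X_i^\sharp+u=0$.

For $g,h\in H+\mathbb Ru$, define
$$L(h)=\tau_0\operatorname{Cov}(h,v),\qquad \langle g,h\rangle=\operatorname{Cov}(g,h\mid v),\qquad |h|^2=\langle h,h\rangle .$$
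The form $\langle\cdot,\cdot\rangle$ is positive semidefinite. Since $|h|=0$ only for multiples of $v$, it is positive definite on every subspace that does not contain $v$. We use the standard Gaussian updating rule in the following form (proof in Appendix A).

**Claim 1.** *Let $W\subseteq H+\mathbb Ru$ be a subspace with $v\notin W$. Let $r\in W$ satisfy $\langle r,h\rangle=L(h)$ for all $h\in W$, and put $T=\tau_0+L(r)$. Then $\mathbb E[v\mid W]=r/T$ and $\operatorname{Var}(v\mid W)=1/T$.*

### 2.2 Equilibria as fixed points

For $q\in H^\sharp$, define a number $\sigma$ and a linear operator $M$ on $H$ by
$$\sigma=\sqrt{1+|q|^2},\qquad Mh=\sigma h-\frac{\langle q,h\rangle}{\sigma}\,q .$$
The form $\langle g,Mh\rangle$ is symmetric, and
$$\langle h,Mh\rangle\ge \frac{|h|^2}{\sigma},\qquad Mq=\frac q\sigma,\qquad L(Mh)=L(Mh^\sharp).\tag{1}$$
The first property is Cauchy–Schwarz. The third holds because $L(h)=L(h^\sharp)$ and $\langle q,h\rangle=\langle q,h^\sharp\rangle$.

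By (1), there is a unique $\ell_i=\ell_i(q)\in H_i$ such that
$$\langle \ell_i,Mh\rangle=L(Mh)\qquad\text{for all }h\in H_i,\tag{2}$$
and it depends continuously on $q$. Define
$$\Phi(q)=\sum_i a_i\,\ell_i(q)^\sharp .$$

**Lemma 1.** *If $\Phi(q)=q$, then $\sum_i a_i\langle \ell_i,M\ell_i\rangle=L(q)/\sigma$. In particular, $L(q)\ge\sum_i a_i|\ell_i|^2\ge0$.*

*Proof.* Take $h=\ell_i$ in (2), multiply by $a_i$ and sum. By (1), the right side becomes $L(Mq)=L(q)/\sigma$. The inequality follows from the first part of (1). ∎

**Lemma 2.** *Linear equilibria are in bijection with fixed points of $\Phi$. The equilibrium corresponding to $q$ has*
$$P=\lambda s,\qquad s=q+u,\qquad X_i=a_i(\ell_i+\beta_i s-T_iP),$$
*where $T_i$ is trader $i$'s posterior precision and*
$$\beta_i=\frac{L(q)-\langle\ell_i,q\rangle}{\sigma^2},\qquad T_i=\tau_0+L(\ell_i)+\beta_iL(q),\qquad \lambda=\frac{1+AL(q)}{\sigma^2\sum_i a_iT_i}>0.\tag{3}$$

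*Proof.* If $\lambda=0$, the demands are independent of $u$ and the market cannot clear. So we may write $P=m+\lambda s$, with $\lambda\ne0$, $s=q+u$ and $q\in H^\sharp$.

Apply Claim 1 to $W=H_i+\mathbb Rs$, which does not contain $v$, and write $r=\ell+\beta_is$ with $\ell\in H_i$. The equations for $r$ are
$$\langle\ell,q\rangle+\beta_i\sigma^2=L(q),\qquad \langle\ell,h\rangle+\beta_i\langle q,h\rangle=L(h)\quad(h\in H_i).$$
Eliminating $\beta_i$ gives (2). Hence $\ell=\ell_i(q)$, and the formulas for $\beta_i$, $T_i$ and $X_i$ follow. Market clearing reads
$$\Phi(q)-q+\Big(1+\sum_i a_i\beta_i\Big)s=\Big(\sum_i a_iT_i\Big)(m+\lambda s).$$
Comparing constants, then coefficients of $u$, then the remaining terms, we see that this is equivalent to
$$m=0,\qquad 1+\sum_i a_i\beta_i=\lambda\sum_i a_iT_i,\qquad \Phi(q)=q.$$
At a fixed point, $\sigma^2(1+\sum_i a_i\beta_i)=\sigma^2+AL(q)-|q|^2=1+AL(q)$, which is positive by Lemma 1. So every fixed point determines exactly one $\lambda$, and this $\lambda$ is positive. ∎

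### 2.3 Existence and uniqueness of the equilibrium

**Theorem 1.** *For all risk tolerances $a_1,\dots,a_n>0$ and all signal spaces with $v\notin H_i$, the market has exactly one linear equilibrium.*

By Lemma 2, the theorem follows from the next two lemmas.

**Lemma 3.** *The map $\Phi$ has a fixed point.*

**Lemma 4.** *The map $\Phi$ has at most one fixed point.*

Lemma 3 is essentially the existence theorem of Lou et al. (2019), and we give a short proof for completeness. Lemma 4 is proved in Section 2.4.

*Proof of Lemma 3.* By Schaefer's theorem, a continuous self-map $\Phi$ of a finite-dimensional space has a fixed point if the solutions of $q=t\Phi(q)$, $t\in(0,1]$, form a bounded set. For such a solution, Lemma 1 with risk tolerances $ta_i$ gives
$$\sum_i a_i|\ell_i|^2\le L(q)/t=\sum_i a_iL(\ell_i).$$
Since $|\cdot|$ is a norm on each $H_i$, there is a constant $C$ with $L(h)\le C|h|$ on every $H_i$. Hence the $\ell_i$ are bounded, and so is $q=t\sum_i a_i\ell_i^\sharp$. ∎

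### 2.4 No second fixed point

Let $q,q'$ be fixed points, and mark the objects belonging to $q'$ with a prime. Define
$$D=M'-M,\qquad c=\frac{1+\langle q,q'\rangle}{\sigma\sigma'},\qquad K=\sigma\sigma'(1-c).$$
The number $c$ is the correlation of $q+u$ and $q'+u$ given $v$. So $|c|\le1$ and $K\ge0$. The next lemma controls $D$ in two ways.

**Lemma 5.** *For any $q,q'\in H^\sharp$:*

*(a) $D(q'-q)=-K\,(q/\sigma+q'/\sigma')$.*

*(b) $\langle g,Dh\rangle^2\le 2K\,\langle g,Mg\rangle\,\langle h,M'h\rangle$ for all $g,h\in H$.*

We first use Lemma 5 to prove Lemma 4.

*Proof of Lemma 4.* Put $d_i=\ell_i'-\ell_i$, $\bar\ell_i=(\ell_i+\ell_i')/2$ and $\bar M=(M+M')/2$. Equation (2) has degree two in the pair $(\ell_i,M)$. The difference of its two instances is therefore exactly its linearization at the midpoint:
$$\langle d_i,\bar Mh\rangle+\langle\bar\ell_i,Dh\rangle=L(Dh)\qquad\text{for all }h\in H_i.$$
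Take $h=d_i$, multiply by $a_i$ and sum. Since $\sum_i a_id_i^\sharp=q'-q$, property (1) and Lemma 5(a) give
$$\sum_i a_i\langle d_i,\bar Md_i\rangle+\sum_i a_i\langle\bar\ell_i,Dd_i\rangle=-KS,\qquad S:=\frac{L(q)}{\sigma}+\frac{L(q')}{\sigma'}.\tag{4}$$

Lemma 5(b) and the arithmetic–geometric mean inequality give
$$|\langle\ell_i,Dd_i\rangle|\le K\langle\ell_i,M\ell_i\rangle+\tfrac12\langle d_i,M'd_i\rangle.$$
Exchanging $q$ and $q'$ gives
$$|\langle\ell_i',Dd_i\rangle|\le K\langle\ell_i',M'\ell_i'\rangle+\tfrac12\langle d_i,Md_i\rangle.$$
Average these two bounds, sum with weights $a_i$, and apply Lemma 1 to both fixed points:
$$\Big|\sum_i a_i\langle\bar\ell_i,Dd_i\rangle\Big|\le\tfrac12KS+\tfrac12\sum_i a_i\langle d_i,\bar Md_i\rangle .$$
Substituting in (4), we obtain
$$\sum_i a_i\langle d_i,\bar Md_i\rangle\le-KS.$$
By Lemma 1, $S\ge0$. By (1), each term on the left is positive unless $d_i=0$. Hence all $d_i$ vanish, and $q=q'$. ∎

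*Proof of Lemma 5.* (a) Using $Mq=q/\sigma$, $M'q'=q'/\sigma'$ and $1+\langle q,q'\rangle=c\sigma\sigma'$, we find
$$M(q'-q)=\sigma q'-c\sigma'q,\qquad M'(q'-q)=c\sigma q'-\sigma'q.$$
The second minus the first is $-(1-c)(\sigma q'+\sigma'q)$, as required.

(b) Neither side changes if we add a vector of seminorm zero to $g$, $h$, $q$ or $q'$. We may therefore work in a Euclidean space, which we enlarge if necessary to have dimension at least two.

Choose a basis of eigenvectors of $M^{-1}M'$ that is orthonormal for $\langle\cdot,M\cdot\rangle$, with eigenvalues $\mu_k>0$. In this basis, $\langle g,Dh\rangle=\sum_k(\mu_k-1)g_kh_k$ and $\langle h,M'h\rangle=\sum_k\mu_kh_k^2$. By Cauchy–Schwarz it suffices to show that
$$\frac{(\mu_k-1)^2}{\mu_k}=\mu_k+\frac1{\mu_k}-2\le2K\qquad\text{for all }k.\tag{5}$$

Let $E$ be a two-dimensional subspace containing $q$ and $q'$. Both operators preserve $E$ and $E^\perp$. On $E$, the operator $M$ has eigenvalues $\sigma$ and $1/\sigma$, so its determinant is one. The same holds for $M'$. Hence the eigenvalues of $M^{-1}M'$ on $E$ are $\mu$ and $1/\mu$ for some $\mu\ge1$. Since $M^{-1}=(I+qq^\top)/\sigma$, taking the trace on $E$ gives
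$$\mu+\frac1\mu=\frac{\sigma'^2(2+|q|^2)-|q'|^2-\langle q,q'\rangle^2}{\sigma\sigma'}=\frac{\sigma^2\sigma'^2+1-(c\sigma\sigma'-1)^2}{\sigma\sigma'}=(1+c)K+2c .$$
This is at most $2K+2$, which proves (5) on $E$.

On $E^\perp$ the only eigenvalue is $\sigma'/\sigma$. The ratio $\langle h,M'h\rangle/\langle h,Mh\rangle$ is at most $\sigma'/\sigma$ for a nonzero $h\in E$ orthogonal to $q$, and at least $\sigma'/\sigma$ for one orthogonal to $q'$. So $\sigma'/\sigma\in[1/\mu,\mu]$, and (5) holds for it too. ∎

## 3 Markets with strategic traders

We now let the traders take their price impact into account.

### 3.1 Definitions and properties of the model

Let $v$ and $u$ be as before, and let $n\ge2$. Trader $i$ has risk aversion $\rho_i\ge0$, where $0$ means risk neutrality. She observes $y_i=v+\varepsilon_i$. The errors are Gaussian, independent of one another and of $(v,u)$, and have precisions $\tau_i\in[0,\infty)$. Here $\tau_i=0$ means that she has no signal. We assume that some $\tau_i$ is positive.

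Each trader submits a linear demand schedule $X_i=m_i+Q_iy_i-\gamma_iP$, with $Q_i=0$ if $\tau_i=0$. The price solves $\sum_iX_i+u=0$. Put $\Gamma=\sum_i\gamma_i$. Given the other schedules, trader $i$ can buy $x$ units at the price $P_i+\lambda_ix$, where
$$\lambda_i=\frac1{\Gamma-\gamma_i},\qquad P_i=\lambda_i\Big(u+\sum_{j\ne i}(m_j+Q_jy_j)\Big).$$
A schedule selects a point on each realization of this residual supply curve. As in Kyle (1989), optimality is therefore required conditionally on $(y_i,P_i)$.

**Definition 2.** A profile of linear schedules is a *linear equilibrium* if $\Gamma\notin\{0,\gamma_1,\dots,\gamma_n\}$ and, almost surely, each trader's quantity maximizes her certainty equivalent
$$x\big(\mathbb E[v\mid y_i,P_i]-P_i-\lambda_ix\big)-\tfrac12\rho_ix^2\operatorname{Var}(v\mid y_i,P_i).\tag{6}$$

The condition on $\Gamma$ says that the price and the residual supply curves are defined. No signs are imposed on the coefficients.

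**Theorem 2.** *If $n\ge3$, the game has exactly one linear equilibrium. If $n=2$, it has none.*

Section 3.2 reduces the equilibrium conditions to $n$ explicit equations. Section 3.3 shows that they have at most one solution, and Section 3.4 determines when they have one.

### 3.2 Reduction to price-taking traders

For $k\in(0,\infty)^n$, let $\mathcal E(k)$ be the equilibrium of Theorem 1 for the signals $y_i$ and the risk tolerances $a_i=1/k_i$. Its demands can be written uniquely as schedules $X_i=Q_iy_i-\gamma_iP$. This defines $\gamma_i$ and $\Gamma$ as functions of $k$.

These equilibria have explicit coordinates. For $\phi\in(0,1)^n$, define $\theta>0$ and the other quantities below by
$$\pi=\sum_j\tau_j\phi_j,\qquad \theta^2=\sum_j\tau_j\phi_j(1-\phi_j),\qquad T=\tau_0+\pi,$$
$$b_i=\frac{\tau_i\phi_i}{\pi},\qquad p_i=b_i\phi_i,\qquad w_i=\frac{\tau_i\phi_i(1-\phi_i)}{\theta^2},\qquad z_i=\frac{\phi_i}{1-\phi_i},$$
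$$R=\sum_jz_j+\sum_lw_lz_l\sum_{j\ne l}z_j,\qquad G=\pi+\tau_0\,\frac{R}{1+R}.$$
Both $(b_i)$ and $(w_i)$ are probability vectors, and $\pi<G<T$. The next lemma is proved in Appendix A.

**Lemma 6.** *The formula*
$$k_i=\frac{\theta}{z_i(1-p_i)}\tag{7}$$
*defines a bijection $\phi\mapsto k$ from $(0,1)^n$ onto $(0,\infty)^n$. In $\mathcal E(k)$,*
$$\beta_i=\theta\,\frac{1-b_i}{1-p_i},\qquad k_i+\beta_i=\frac\theta{\phi_i},\qquad T_i=T+\frac{\tau_i(1-\phi_i)^2}{1-p_i},\qquad \Gamma=\frac G\theta,\qquad k_i\gamma_i=T_i-\beta_i\Gamma.\tag{8}$$

Put $\zeta_i=\phi_iT_i/G$, a trader-specific version of Kyle's parameter $\zeta$. Since $0\le\beta_i\le\theta$, we have $k_i\gamma_i\ge T-G>0$. So all slopes in $\mathcal E(k)$ are positive, and by (8),
$$0<k_i(\Gamma-\gamma_i)=(k_i+\beta_i)\Gamma-T_i=\frac G{\phi_i}(1-\zeta_i).\tag{9}$$
Together with $T_i>G$, this shows that $\phi_i<\zeta_i<1$ for every $\phi\in(0,1)^n$.

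**Lemma 7.** *Linear equilibria of the game are in bijection with the solutions $\phi\in(0,1)^n$ of*
$$F_i(\phi):=\frac{\rho_i}{k_i}+\frac{\zeta_i}{1-\zeta_i}=1,\qquad i=1,\dots,n.\tag{10}$$
*Every solution satisfies $\phi_i<\zeta_i\le1/2$.*

*Proof.* Consider a linear equilibrium. The pairs $(y_i,P_i)$ and $(y_i,P)$ carry the same information. Let $T_i$ be the corresponding posterior precision, and put
$$k_i=\rho_i+\lambda_iT_i.\tag{11}$$
The first-order condition for (6) is $k_iX_i=T_i(\mathbb E[v\mid y_i,P]-P)$. The second-order condition is $\rho_i+2\lambda_iT_i\ge0$. It gives $k_i\ge\rho_i/2$, and if $\rho_i=0$ then $k_i=\lambda_iT_i\neq0$. Hence $k_i>0$, and the profile is that of $\mathcal E(k)$.

Conversely, in $\mathcal E(k)$ all $\lambda_i$ are positive, so (6) is strictly concave. Its schedules therefore form an equilibrium whenever (11) holds.

By (9), $\lambda_iT_i/k_i=\zeta_i/(1-\zeta_i)$, so (11) is equivalent to (10). Finally, (10) and $\rho_i\ge0$ give $\zeta_i\le1/2$. ∎

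### 3.3 Uniqueness of the solution

**Lemma 8.** *Let $\phi\in(0,1/2]^n$, and let $\delta\in\mathbb R^n$ satisfy $\delta_i=1=\max_j|\delta_j|$. Let a dot denote the derivative at $t=0$ along the path $(\phi_je^{t\delta_j})_j$. Then $\dot k_i<0$ and $\dot\zeta_i>0$. Consequently, $\dot F_i>0$.*

This implies uniqueness. Suppose that $\phi\ne\phi'$ both solve (10). After exchanging them if necessary, we can write $\phi_j'=\phi_je^{t\delta_j}$ with $t>0$ and $\delta_i=1=\max_j|\delta_j|$ for some $i$. By Lemma 7, the path between them stays in $(0,1/2]^n$. By Lemma 8, $F_i(\phi')>F_i(\phi)$, a contradiction.

*Proof of Lemma 8.* Note that $0<z_j\le1$ for all $j$. Put
$$\bar\delta=\frac{\dot\pi}{\pi}=\sum_jb_j\delta_j\in[2b_i-1,\,1],\qquad \omega=\frac{p_i}{1-p_i}\le b_iz_i.$$
Direct differentiation gives
$$\frac{\dot z_j}{z_j}=(1+z_j)\delta_j,\qquad \frac{2\dot\theta}{\theta}=\sum_mw_m(1-z_m)\delta_m,\qquad \frac{\dot p_i}{1-p_i}=\omega(2-\bar\delta).$$

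*Step 1: $\dot k_i<0$.* By (7) and the inequality $b(3-2b)\le9/8$,
$$\frac{\dot k_i}{k_i}\le\frac12-(1+z_i)+z_ib_i(3-2b_i)\le-\frac12+\frac{z_i}8<0 .$$

*Step 2: $|\dot R|<R(1+R)$.* Write $R=Y+Z$, where $Y=\sum_jz_j$ and $Z=\sum_{l\ne j}w_lz_lz_j>0$. The last sum is over ordered pairs. We have $|\dot Y|\le Y+\sum_jz_j^2$.

Since $w_lz_l=\tau_l\phi_l^2/\theta^2$, the derivative of $w_lz_lz_j$ equals $w_lz_lz_j$ times
$$2\delta_l+(1+z_j)\delta_j-\sum_mw_m(1-z_m)\delta_m .$$
Collecting the two terms in $\delta_l$, we bound the absolute value of this factor by
$$\big(2-w_l(1-z_l)\big)+(1+z_j)+(1-w_l)\le1+Y+(3-2w_l).$$
For $l\ne j$, the sum $x=w_l+w_j$ is at most one, so
$$w_l(3-2w_l)+w_j(3-2w_j)\le3x-x^2\le2.$$
Pairing $(l,j)$ with $(j,l)$ now gives $|\dot Z|\le(1+Y)Z+\sum_{l\ne j}z_lz_j$. Therefore
$$|\dot R|\le Y+Y^2+(1+Y)Z=(1+Y)R<(1+R)R.$$

*Step 3: the ratio $G/T$.* Put $\kappa=\pi/T\in(0,1)$ and $g=R/(1+R)$, so that $G/T=\kappa+(1-\kappa)g$. We have $\dot\kappa=\kappa(1-\kappa)\bar\delta\le\kappa(1-\kappa)$, and Step 2 gives $\dot g<g$. Hence
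$$\frac{d}{dt}\frac GT=(1-g)\dot\kappa+(1-\kappa)\dot g<(1-\kappa)\big(\kappa(1-g)+g\big)=(1-\kappa)\frac GT.$$

*Step 4: the ratio $T_i/T$.* Put $U=T_i-T=\tau_i(1-\phi_i)^2/(1-p_i)$, which equals $\pi\omega/z_i^2$. Since $\bar\delta\le1$,
$$\dot U=U\big(-2z_i+\omega(2-\bar\delta)\big)\ge-U(2z_i-\omega)=-\pi\,\frac{\omega}{z_i}\Big(2-\frac\omega{z_i}\Big)\ge-\pi .$$
Also $\dot T/T=\kappa\bar\delta\le\kappa$. Hence
$$\frac d{dt}\frac{T_i}T=\frac{\dot U}T-\frac UT\cdot\frac{\dot T}T\ge-\kappa-\kappa\frac UT=-\kappa\frac{T_i}T .$$

Finally, $\zeta_i=\phi_i\,(T_i/T)/(G/T)$. Steps 3 and 4 give $\dot\zeta_i/\zeta_i>1-\kappa-(1-\kappa)=0$. ∎

### 3.4 Existence of a solution

The next lemma completes the proof of Theorem 2.

**Lemma 9.** *System (10) has a solution if and only if $n\ge3$.*

*Proof.* Suppose that $\phi$ is a solution. By (8), (9) and $\zeta_i\le1/2$,
$$1-\frac{\gamma_i}\Gamma=\Big(1+\frac{\beta_i}{k_i}\Big)(1-\zeta_i)\ge\frac12\Big(1+\frac{\beta_i}{k_i}\Big).$$
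All $\beta_i$ are nonnegative. At least one is positive, because some $b_i$ is less than one. Summing over $i$ gives $n-1>n/2$, so $n\ge3$.

Now let $n\ge3$. We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th coordinate is negative on the lower $i$th face and positive on the upper one. We apply it to $(F_i-1)_i$ on $\prod_i[\epsilon_i,1/2]$, where $\epsilon_i=\epsilon/(\tau_0+\tau_i)$ and $\epsilon>0$ is small.

On the face $\phi_i=1/2$ we have $\zeta_i>1/2$, so $F_i>1$.

Consider the face $\phi_i=\epsilon_i$. Since $\theta^2\ge\frac12\sum_j\tau_j\epsilon_j$, we have $1/k_i\le z_i/\theta=O(\sqrt\epsilon)$, uniformly on the face. Put $\eta=\sum_j\epsilon_j$. Then $R\ge\eta$, so
$$G\ge\sum_j\tau_j\epsilon_j+\frac{\tau_0\eta}{1+\eta}\ge\frac{n\epsilon}{1+\eta}.$$
Since $p_i\le\phi_i$, we have $T_i\le\pi+\tau_0+\tau_i$. Using also $G\ge\pi$, we obtain $\zeta_i\le\epsilon_i+(1+\eta)/n$. Hence $F_i\le1/(n-1)+o(1)$ on this face as $\epsilon\to0$, which is less than one for small $\epsilon$. ∎

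**Remark.** No further condition is needed when only one trader is informed. For example, let her be risk neutral and face $N\ge2$ uninformed traders, each with risk aversion $\rho$ and slope $\gamma$. Her best response has $\gamma_1=N\gamma$ and $Q_1=N\gamma\tau_1/(\tau_0+\tau_1)$. With $\pi=Q_1^2/(1+Q_1^2/\tau_1)$, their first-order condition is
$$\rho\gamma=\frac{2N-2}{2N-1}(\tau_0+\pi)-\frac{2\pi(\tau_0+\tau_1)}{\tau_1}.$$
This has a positive root $\gamma$ for every $\rho\ge0$.

## 4 Markets with two assets

We return to finitely many price takers, and let $v$, $u$ and $P$ take values in $\mathbb R^2$. Demands are now
$$X_i=a_i\operatorname{Var}(v\mid H_i,P)^{-1}\big(\mathbb E[v\mid H_i,P]-P\big),$$
and Definition 1 is otherwise unchanged.

**Theorem 3.** *There is a market with two assets and four equally risk-tolerant traders, each observing one signal, that has at least two linear equilibria.*

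*Proof.* Let $e_j=\alpha v_j+\varepsilon_j$ and $f_j=v_j+\varepsilon_j'$ for $j=1,2$, where all $v_j,u_j,\varepsilon_j,\varepsilon_j'$ are independent standard Gaussians. Write $j'=3-j$. Trader $i=(j,\pm)$ observes $h_i=e_{j'}\pm\sqrt\epsilon\,f_j$ and has risk tolerance $a=b/(2\epsilon)$. We take $\alpha=\sqrt{23/89}$, $b=89/768$ and $\epsilon>0$ small.

We look for a price that is an invertible linear function of $s=(s_1,s_2)$, where
$$s_j=q_j+u_j,\qquad q_j=x_jf_j+\xi_je_j,\qquad x_j,\xi_j>0.$$
Let $\langle\cdot,\cdot\rangle$ be covariance given $v$, and let $L_j(h)=\operatorname{Cov}(h,v_j)$. Then $s_1$ and $s_2$ are orthogonal, with $V_j:=|s_j|^2=1+x_j^2+\xi_j^2$. Let $\Pi h=h-\sum_j\langle s_j,h\rangle s_j/V_j$.

Let $r_{ij}=\ell_{ij}+(B_is)_j$ represent $L_j$ on the span of $h_i,s_1,s_2$, where $\ell_{ij}\in\mathbb Rh_i$ and $B_i$ is a $2\times2$ matrix. As in Claim 1, $X_i=a(r_i-T_iP)$, where $T_i$ is the identity plus the Gram matrix of $r_{i1},r_{i2}$. Testing against $\Pi h_i$ and against $s_k$ gives
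$$\ell_{ij}=\frac{L_j(\Pi h_i)}{\langle h_i,\Pi h_i\rangle}\,h_i,\qquad \langle\ell_{ij},q_k\rangle+(B_i)_{jk}V_k=L_j(q_k).$$

Suppose that $q_j=a\sum_i\ell_{ij}$ for both $j$. Summing the second identity over $i$ shows that $I+a\sum_iB_i$ is diagonal, with positive entries $(1+4aL_j(q_j))/V_j$. Then
$$P=\Big(a\sum_iT_i\Big)^{-1}\Big(I+a\sum_iB_i\Big)s$$
is an invertible function of $s$ and clears the market. Different pairs $(q_1,q_2)$ give different prices.

For $i=(j,\pm)$ we have
$$\langle h_i,\Pi h_i\rangle=\Delta_j:=\frac{1+x_{j'}^2}{V_{j'}}+\epsilon\,\frac{1+\xi_j^2}{V_j}.$$
After summing over the two signs, the condition $q_j=a\sum_i\ell_{ij}$ becomes
$$x_j\Delta_j=b\,\frac{1+\xi_j^2-\alpha x_j\xi_j}{V_j},\qquad \epsilon\,\xi_j\Delta_{j'}=b\,\frac{\alpha(1+x_j^2)-x_j\xi_j}{V_j},\qquad j=1,2.\tag{12}$$

These equations are smooth in $\epsilon$ at $0$. At $\epsilon=0$, the second has the simple root $\xi_j=\alpha(1+x_j^2)/x_j$. With this value, the right side of the first is $b/(1+x_j^2)$, and $1/\Delta_j=1+\alpha^2+\alpha^2/x_{j'}^2$. Up to a nonzero factor, the first equation is then
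$$x_j+x_j^3-\frac{112+23/x_{j'}^2}{768}=0,\qquad j=1,2.$$
The point $(x_1,x_2)=(1/2,1/4)$ solves this system. The Jacobian determinant there is
$$\frac74\cdot\frac{19}{16}-\frac{23}6\cdot\frac{23}{48}=\frac{139}{576}\ne0.$$
By the implicit function theorem, (12) has a positive solution with $x$ near $(1/2,1/4)$ for all small $\epsilon>0$. Exchanging the two assets gives a second solution, with $x$ near $(1/4,1/2)$. ∎

## Appendix A: Deferred proofs

*Proof of Claim 1.* We have $L(r)=|r|^2\ge0$, so $T>0$. For $h\in W$,
$$\operatorname{Cov}(r,h)=\langle r,h\rangle+\frac{L(r)L(h)}{\tau_0}=T\operatorname{Cov}(v,h).$$
Thus $v-r/T$ is uncorrelated with $W$, and hence independent of it. Its variance is $1/\tau_0-L(r)/(\tau_0T)=1/T$. ∎

*Proof of Lemma 6.* Fix $k$ and let $q=\sum_iQ_iy_i$, with $Q_i=0$ for uninformed traders. For the moment, define $\theta=L(q)/\sigma^2$ and $p_i=Q_i^2/(\tau_i\sigma^2)<1$, with $p_i=0$ for uninformed traders. We will see that these agree with the definitions in Section 3.2.

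The signals are orthogonal, with $L(y_i)=1$ and $|y_i|^2=1/\tau_i$. The condition $\Phi(q)=q$ means that $\ell_i=k_iQ_iy_i$ for all $i$. By (2) with $h=y_i$, this is equivalent to
$$Q_i\big(\theta+k_i(1-p_i)\big)=\tau_i\qquad\text{for all }i.\tag{13}$$

Let $q$ be the fixed point. It is nonzero by (13), so Lemma 1 gives $\theta>0$. Define
$$\phi_i=\frac{\theta}{\theta+k_i(1-p_i)}\in(0,1).\tag{14}$$
Then $Q_i=\tau_i\phi_i/\theta$, so $L(q)=\pi/\theta$ and $\sigma^2=\pi/\theta^2$. Comparing with $\sigma^2=1+\sum_j\tau_j\phi_j^2/\theta^2$ gives $\theta^2=\sum_j\tau_j\phi_j(1-\phi_j)$. Also $p_i=\tau_i\phi_i^2/\pi$. So the definitions agree, and (14) rearranges to (7). This proves surjectivity.

Conversely, take any $\phi\in(0,1)^n$. Define $\theta,p_i,k_i$ as in Section 3.2 and put $Q_i=\tau_i\phi_i/\theta$. Then $\sigma^2=\pi/\theta^2$ and $L(q)=\pi/\theta$. So the two definitions of $\theta$ and $p_i$ again agree, and (13) and (14) hold. Hence $q$ is the fixed point for $k$, which is unique by Lemma 4, and (14) recovers $\phi$ from $k$. This proves injectivity.

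It remains to verify (8). Since $\langle\ell_i,q\rangle=k_ip_i\sigma^2$, formula (3) gives $\beta_i=\theta-k_ip_i$. With (7) and (14), this yields the first two identities. Next, $p_iL(q)=\phi_iQ_i$, so
$$T_i=\tau_0+k_iQ_i+\beta_iL(q)=T+k_iQ_i(1-\phi_i).$$
This is the third identity, because $k_iQ_i=\tau_i(1-\phi_i)/(1-p_i)$. Dividing by $k_i$ and summing gives $\sum_ia_iT_i=AT+\theta$. Moreover,
$$AL(q)=\frac\pi{\theta^2}\sum_jz_j(1-p_j)=\sum_jz_j\Big(1+\sum_{l\ne j}\frac{\tau_l\phi_l^2}{\theta^2}\Big)=R.$$
Market clearing gives $\Gamma P=s$, so $\Gamma=1/\lambda$. By (3),
$$\Gamma\theta=\frac{L(q)(AT+\theta)}{1+R}=\frac{RT+\pi}{1+R}=G.$$
Finally, $k_iX_i=\ell_i+\beta_is-T_iP=\ell_i-(T_i-\beta_i\Gamma)P$, which gives the last identity. ∎
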